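# Dimension-Free Noise Limits for Quadratic Stabilization from Bounded Feedback Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which property of a multivariable plant decides how noisy an experiment may be before its data stop certifying a stabilizing controller? We study discrete-time linear systems with amplitude-bounded inputs, exact states, and a total disturbance energy proportional to the number of samples. The certificate is a common gain with a common quadratic Lyapunov function. The experiment may use feedback and plant knowledge; the certificate may use only the record and the noise bound. We prove that the noise ceiling lies between $\nu/\sqrt{8\pi}$ and $\nu$, where $\nu^2$ is the value of one explicit semidefinite program. The factor, about $5.01$, depends on neither the dimensions nor the spectrum. The lower bound uses binary inputs. It holds for every plant if the state may be reset, and for a single run if the eigenvalues outside the closed unit disk are simple. Two examples delimit the result. Predetermined inputs can lose a factor of order $\sqrt n$ on plants with $n$ states. With four states and two inputs, a common gain can tolerate arbitrarily more noise than a common quadratic certificate.

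## I. Introduction

Noisy data support a controller only if it works for all the models that explain them. Whether a given record passes this test is well understood. When it fails, one would like to know whether a better experiment exists or the plant is simply too fragile for the noise present. This paper decides that question for common quadratic certificates, in every dimension, up to a universal factor in the noise level.

Peregudin and Dinh [1] introduced the noise ceiling of a bounded experiment and found it exactly for scalar plants. For larger plants they obtained an obstruction from real modes. They left open both matching constructions and the gap between common gains and quadratic certificates. Their subsequent paper [2] takes as its benchmark a *causal oracle*, which knows the plant and may use feedback. It compares this benchmark with the smallest singular value of the controllability matrix. The constants depend on the dimensions, the spectral radius, and the separation of eigenvalues near the unit circle. For slowly actuated plants the comparison fails by an unbounded factor.

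Within the informativity framework [3], a given record can be tested by the matrix S-lemma [4], by Petersen's lemma [5], or by their counterpart for total energy bounds [6]. Certificates beyond common Lyapunov functions are studied in [7]. On the design side, semidefinite programs produce multisines that guarantee a parameter accuracy under energy-bounded disturbances [8]. Online rules keep a measure of data quality from decreasing [9] or reach a prescribed excitation level [10]. A noise ceiling requires, in addition, a converse that applies to every experiment.

We adopt the causal oracle and bound the total energy of the disturbance, that is, its Frobenius norm. For scalar plants this is the budget of [1]. The multivariable statements of [1], [2] use the spectral norm instead. Our upper bound holds unchanged in that model, while our lower bound loses a factor $\sqrt n$.

We show that one semidefinite program determines the ceiling within a factor $\sqrt{8\pi}$. This holds for all plants when resets are allowed, and without resets when the eigenvalues outside the closed unit disk are simple. The reason is that any certifiable disturbance-free record can be reproduced, up to a constant in its Gram matrix, under worst-case disturbances. We also show that predetermined inputs cannot achieve a universal factor, and that the gap left open in [1] is unbounded.

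The record test we use is that of [2]. The construction borrows the required supply of Willems [11], Gaussian sign rounding [12], used for input design in [13], and Blackwell's idea of meeting many linear constraints one at a time [14]. The new step is to use the certificate itself to limit how much excitation a disturbance can cancel.

## II. Problem and Dimension-Free Noise Limits

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in[-1,1]^m. \tag{1}$$
Other amplitude limits can be absorbed into $B$. A *run* is a trajectory started at the origin. An experiment records $T$ transitions, with $T$ fixed in advance. They come from one run or, if resets are allowed, from several.

Put $z_k=(x_k,u_k)$, $F=[A\ \ B]$, and $J=[I\ \ 0]$. Let $Z=[X;U]$, $Y$, and $W$ have as columns the vectors $z_k$, the successor states, and the disturbances, so that $Y=FZ+W$. A disturbance is *admissible* if $\|W\|_F\le\varepsilon\sqrt T$. The consistent real models form the set
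$$\Sigma_\varepsilon=\{F'=[A'\ \ B']:\ \|Y-F'Z\|_F\le\varepsilon\sqrt T\}. \tag{2}$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm.

As in [1], there are three requirements on a set of models:

1. *Individual stabilizability:* each model is stabilizable.
2. *Common gain:* one $K$ makes every $A'+B'K$ Schur stable.
3. *Common quadratic certificate:* one $K$ and one $S\succ0$ give $(A'+B'K)^\top S(A'+B'K)\prec S$ for every model.

An experiment *succeeds at level $i$* if $\Sigma_\varepsilon$ meets requirement $i$ for every admissible disturbance. The *ceiling* of a class of experiments is the supremum of the $\varepsilon$ for which some member, of some length, succeeds. It is zero if there is none. We write
$$\varepsilon_i^{\rm p}\le\varepsilon_i^{\rm c}\le\varepsilon_i^{\rm r}$$
for the ceilings of predetermined single runs, causal single runs, and causal experiments with resets. A causal experiment chooses $u_k$ deterministically from the states observed so far. Every design may depend on $(A,B)$, but no model is removed from (2) on that account.

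Define the set of symmetric matrices of order $n+m$
$$\mathcal G=\{G\succeq0:\ JGJ^\top\preceq FGF^\top,\quad G_{n+i,n+i}\le1\ \ (1\le i\le m)\}. \tag{3}$$
Call $(G,H,t)$ *feasible* if $G\in\mathcal G$, $H\succeq0$, and
$$\begin{bmatrix}JGJ^\top-H-tI&JGF^\top\\ FGJ^\top&FGF^\top+H\end{bmatrix}\succeq0. \tag{4}$$
These constraints are linear matrix inequalities in $(G,H,t)$. Define $\nu\ge0$ by
$$\nu^2=\sup\{t:\ (G,H,t)\text{ is feasible}\}. \tag{5}$$

**Theorem 1 (Dimension-free noise limits).** *For every $n,m\ge1$ and every real pair $(A,B)$,*
$$\frac{\nu}{\sqrt{8\pi}}\le\varepsilon_3^{\rm r}\le\nu. \tag{6}$$
*If every eigenvalue of $A$ of modulus greater than one is simple, the same bounds hold for $\varepsilon_3^{\rm c}$. In both cases, each $\varepsilon<\nu/\sqrt{8\pi}$ admits a successful experiment with $u_k\in\{-1,1\}^m$ at every sufficiently large horizon.*

The lower bound comes from a stronger statement. Set
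$$\mathcal E(G,\rho)=\{F+\Delta:\ \|\Delta G^{1/2}\|_F\le\rho\}.$$
A disturbance-free record with $ZZ^\top=TG$ has $\Sigma_\rho=\mathcal E(G,\rho)$.

**Theorem 2 (Reproducing a disturbance-free record).** *Let $(G,H,\rho^2)$ be feasible and $0\le\varepsilon<\rho/\sqrt{8\pi}$. For every sufficiently large $T$, there is a causal experiment with binary inputs and resets such that, for every admissible disturbance,*
$$ZZ^\top\succeq\frac{T}{2\pi}\,G,\qquad \Sigma_\varepsilon\subseteq\mathcal E\big(G,\sqrt{8\pi}\,\varepsilon\big). \tag{7}$$
*No reset is needed if every eigenvalue of $A$ of modulus greater than one is simple.*

**Corollary 1 (Stronger requirements).** *Consider any requirement that is inherited by subsets and implies level 3, such as an $H_\infty$ bound with a common quadratic certificate. Suppose it holds for $\Sigma_\rho$ on the disturbance-free record of some experiment. Then, for each $\varepsilon<\rho/\sqrt{8\pi}$, some causal experiment makes $\Sigma_\varepsilon$ meet it under every admissible disturbance. Resets are used as in Theorem 2.*

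Suppose the spectral norm replaces the Frobenius norm in both the budget and (2). The ceiling of causal single runs is then the benchmark $\Gamma(A,B)$ of [2]. Our converse gives $\Gamma\le\nu$ for every plant. Since $\|\cdot\|_F\le\sqrt n\|\cdot\|_2$ on matrices with $n$ rows, Theorem 1 gives $\Gamma\ge\nu/\sqrt{8\pi n}$ under its eigenvalue condition.

*Proof outline.* The zero disturbance proves the upper bound, because every disturbance-free record has its normalized Gram matrix in $\mathcal G$. For the lower bound, we approximate $G$ by finitely many disturbance-free runs. We turn them into a binary feedback rule that either excites a chosen direction or makes the disturbance spend energy. Reweighting the directions then excites all of them. Finally, we replace resets by driving the unstable modes beyond the reach of the disturbance.

## III. Record Geometry and the Upper Bound

Write $R=G^{1/2}$. Inequality (4) says that, for all $\xi,\eta\in\mathbb R^n$,
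$$\xi^\top(H+tI)\xi\le|R(J^\top\xi-F^\top\eta)|^2+\eta^\top H\eta. \tag{8}$$
The next test is that of [2, Lemma 3], combined with the rank-one reduction of [6]. We include a proof because we also need the closed-loop estimate (9).

**Lemma 1 (A record test).** *Let $G\succeq0$ and $\rho>0$.*

*(a) If (4) holds with $H\succeq0$ and $t>\rho^2$, then $\mathcal E(G,\rho)$ has a common quadratic certificate.*

*(b) If $\mathcal E(G,\rho)$ has such a certificate, with gain $K$, then (4) holds with $t=\rho^2$ and some $H\succeq0$. Moreover, every finite run under the unconstrained feedback $u_k=Kx_k$ satisfies*
$$\sum_k z_k^\top Qz_k\le\frac{\operatorname{tr}(QG)}{\rho^2}\sum_k|w_k|^2\qquad\text{for all }Q\succeq0. \tag{9}$$

*Proof:* (a) Put $P=H+tI$. By (8), there is a contraction $[\Omega_1\ \ \Omega_2]$ with
$$P^{1/2}\xi=\Omega_1R(J^\top\xi-F^\top\eta)+\Omega_2H^{1/2}\eta\qquad\text{for all }\xi,\eta.$$
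Thus $JR\Omega_1^\top=P^{1/2}$ and $FR\Omega_1^\top=H^{1/2}\Omega_2^\top$. The first identity lets us define $K$ by $R\Omega_1^\top=[I;K]P^{1/2}$. For a model in $\mathcal E(G,\rho)$, the closed-loop matrix $D=(F+\Delta)[I;K]$ satisfies
$$DP^{1/2}=[\Delta R\ \ H^{1/2}]\,[\Omega_1\ \ \Omega_2]^\top.$$
Hence $DPD^\top\preceq\rho^2I+H\prec P$, and $(K,P^{-1})$ is a certificate.

(b) Let $(K,S)$ be a certificate, and write $A_K=A+BK$ and $|x|_S^2=x^\top Sx$. If $v^\top R=0$, then $F+av^\top$ lies in $\mathcal E(G,\rho)$ for every $a\in\mathbb R^n$. This forces $v^\top[I;K]=0$. Therefore $[I;K]=RC$ with $C=R^\dagger[I;K]$.

For $x\ne0$ and $|w|\le\rho|Cx|$, the perturbation $\Delta=w(Cx)^\top R^\dagger/|Cx|^2$ satisfies $\|\Delta R\|_F\le\rho$ and $\Delta[I;K]x=w$. Hence $|A_Kx+w|_S\le|x|_S$.

The S-lemma [15] states that if a quadratic form $q_0$ is nonnegative wherever $q_1$ is, and $q_1$ is positive somewhere, then $q_0\ge\tau q_1$ for some $\tau\ge0$. Apply it with $q_0=|x|_S^2-|A_Kx+w|_S^2$ and $q_1=|Cx|^2-\rho^{-2}|w|^2$. Taking $x=0$ shows that $\tau>0$. After rescaling $S$,
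$$|A_Kx+w|_S^2+|Cx|^2\le|x|_S^2+\rho^{-2}|w|^2\qquad\text{for all }x,w. \tag{10}$$
Since $z_k=RCx_k$, we have $z_k^\top Qz_k\le\operatorname{tr}(QG)|Cx_k|^2$. Summing (10) along a run gives (9).

With $P=S^{-1}$, inequality (10) says that
$$\begin{bmatrix}P^{-1/2}A_KP^{1/2}&\rho P^{-1/2}\\ CP^{1/2}&0\end{bmatrix}$$
is a contraction. In particular, $H=P-\rho^2I\succeq0$. The transpose maps $\big(P^{1/2}\eta,\ R(J^\top\xi-F^\top\eta)\big)$ to $(P^{1/2}\xi,\ \rho\eta)$, which proves (8). $\square$

To prove the upper bound in (6), take any experiment that succeeds at level 3 with $\varepsilon>0$, and let $W=0$. Each run starts at the origin, so $YY^\top-XX^\top$ is the sum of $xx^\top$ over the final states of the runs. Hence $G=ZZ^\top/T$ lies in $\mathcal G$. Since $\Sigma_\varepsilon=\mathcal E(G,\varepsilon)$, Lemma 1(b) gives $\varepsilon\le\nu$. The spectral norm only enlarges the consistent set, so the bound holds in that model too.

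The program also supplies explicit obstructions. Inequality (8) extends to complex vectors. Let $\Xi\ne0$ be a complex matrix with $n$ columns, and let $\Lambda$ be a square contraction. Summing (8) over corresponding rows of $\Xi$ and $\Lambda\Xi$ gives
$$t\,\|\Xi\|_F^2\le\|(\Xi J-\Lambda\Xi F)R\|_F^2. \tag{11}$$
This is a matrix form of the scalar separation test in [1]. If $b_i$ are the columns of $B$, the diagonal bounds in (3) then yield
$$\Lambda\Xi A=\Xi\quad\Longrightarrow\quad\nu\le\frac{\sum_i|\Lambda\Xi b_i|}{\|\Xi\|_F}. \tag{12}$$

In particular, $\nu>0$ implies controllability. Indeed, suppose $\ell A=\lambda\ell$ and $\ell B=0$ for a row $\ell\ne0$. If $|\lambda|\ge1$, then (12) gives $\nu=0$. If $|\lambda|<1$, then (3) forces $\ell JR=0$, and (11) with $\Lambda=0$ gives $\nu=0$.

For a scalar plant with $b\ne0$, we have $\nu=|b|/\max\{1,|a|\}$. The upper bound follows from (3) and (11), with $\Lambda=a$ or $1/a$. For the lower bound take $H=0$ and $G=\operatorname{diag}(g,1)$, with $g=b^2/(1-a^2)$ if $|a|<1$ and $g\to\infty$ otherwise. The exact ceiling $|b|/(1+\max\{1,|a|\})$ of [1] shows, as $|a|\to\infty$, that the upper constant in (6) is sharp. The factor $\sqrt{8\pi}$ cannot be replaced by a number below $2$: for $|a|<1$, the disturbance $w=-bu/2$ produces a disturbance-free record of $(a,b/2)$, so $\varepsilon_3^{\rm r}\le\nu/2$.

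## IV. Experiments That Reach a Fixed Fraction of the Bound

We now prove Theorem 2. Its hypothesis gives $\nu>0$, so the plant is controllable. Hence
$$G_0=\operatorname{diag}\Big(\sum_{j=0}^{n-1}A^jBB^\top(A^\top)^j,\ I\Big)$$
is positive definite, and $(G_0,0,0)$ is feasible. For $0<\delta<1$, the matrix $G_\delta=(1-\delta)G+\delta G_0$ is feasible with $t=(1-\delta)\rho^2$. By Lemma 1(a), $\mathcal E(G_\delta,(1-\delta)\rho)$ has a certificate.

We may therefore assume that $G\in\mathcal G$ is positive definite and that $\mathcal E(G,\rho)$ has a certificate, provided we prove
$$ZZ^\top\succeq\big(c-4\varepsilon^2/\rho^2-o(1)\big)\,TG\qquad\text{for each fixed }c\in(8\varepsilon^2/\rho^2,\ 1/\pi). \tag{13}$$
Indeed, $1/\pi-4\varepsilon^2/\rho^2>1/(2\pi)$, and this strict inequality absorbs $\delta$, the difference $1/\pi-c$, and the remainder. All asymptotic estimates in this section are for $T\to\infty$ and are uniform over admissible disturbances.

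### A. Realizing a Gram matrix by finitely many runs

A *unit family of length $N$* is a finite collection of disturbance-free runs of length $N$ whose total energy in each input channel is at most one. Its Gram matrix $G'$ is the sum of $z_kz_k^\top$ over all samples of all its runs. These runs serve only to design the experiment; they are not applied to the plant.

**Lemma 2 (Finite realization).** *For each $0<\alpha<1$, some unit family has $G'\succeq\alpha^2G$.*

*Proof:* Finite sums of Gram matrices of disturbance-free runs, with unconstrained inputs, form a convex cone. We claim that $G$ lies in its closure. By separation, it suffices to prove $\operatorname{tr}(DG)\ge0$ for every symmetric $D$ with $\sum_kz_k^\top Dz_k\ge0$ on all such runs.

For $N\ge n$, minimize this sum over runs of length $N$ that end at $x$. By controllability, the minimum is a finite quadratic form $x^\top V_Nx$ with $V_N\succeq0$. Prepending a zero sample shows that $V_N$ decreases to a limit $V\succeq0$. Appending a sample shows that $F^\top V_{N+1}F\preceq J^\top V_NJ+D$. Passing to the limit and using (3),
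$$\operatorname{tr}(DG)\ge\operatorname{tr}\big(V(FGF^\top-JGJ^\top)\big)\ge0.$$

Since $G\succ0$, any element of the cone close enough to $\alpha G$ dominates $\alpha^2G$ and has input diagonal at most one. Prepending zero samples gives its runs a common length. $\square$

### B. One direction: excitation or disturbance energy

For $Q\succeq0$ and a time interval $\mathcal I$, define
$$\Phi_{\mathcal I}(Q)=\sum_{k\in\mathcal I}\Big(z_k^\top Qz_k+\frac4{\rho^2}|w_k|^2\Big). \tag{14}$$
The first term measures the excitation in the direction $Q$. The second charges the disturbance for suppressing it.

**Lemma 3 (Binary feedback design).** *Let $Q\succeq0$, $\operatorname{tr}(QG)\le1$, and $0<\alpha\le1$. Suppose a unit family of length $N$ has $\operatorname{tr}(QG')\ge\alpha^2$. On a block $\mathcal I$ of $M>2N$ consecutive steps, some deterministic time-varying state feedback with values in $\{-1,1\}^m$ guarantees*
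$$\Phi_{\mathcal I}(Q)\ge\frac{\alpha^2}{\pi}(M-4N) \tag{15}$$
*for every initial state and every disturbance sequence.*

The proof is in the Appendix. A disturbance acts on the open loop like its closed-loop response minus the response to a compensating input. Estimate (9) bounds both the closed-loop response and that input. Thus a direction that amplifies disturbances strongly must amplify inputs strongly as well. This is why no dimension or resonance factor appears.

### C. All directions: reweighting between blocks

Let $\mathcal Q=\{Q\succeq0:\operatorname{tr}(QG)=1\}$, a compact convex set. We choose the direction of each block by continuous exponential weights, as in [16].

**Lemma 4 (Simultaneous excitation).** *Let $\mathcal K\subseteq\mathcal Q$ be nonempty, compact, and convex. There are constants $M$ and $C_1$, independent of $T$, with the following property. On any interval $\mathcal I$ of at most $T$ steps, a causal binary policy acting in blocks of length $M$ guarantees*
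$$\min_{Q\in\mathcal K}\Phi_{\mathcal I}(Q)\ge c\,|\mathcal I|-C_1\sqrt T\,\log\Big(2+\max_{Q\in\mathcal K}\Phi_{\mathcal I}(Q)\Big). \tag{16}$$
*This holds for every initial state and disturbance, with or without resets between blocks.*

*Proof:* Choose $\alpha\in(\sqrt{\pi c},1)$ and take the family from Lemma 2. It has $\operatorname{tr}(QG')\ge\alpha^2$ for all $Q\in\mathcal Q$. Choose $M$ with $\alpha^2(M-4N)\ge\pi cM$ and $cM\ge1$. Split $\mathcal I$ into $L=\lfloor|\mathcal I|/M\rfloor$ blocks, using arbitrary binary inputs on the remainder. Write $\Phi_j$ for (14) on block $j$, and set $\theta=T^{-1/2}$.

Let $\mu_1$ be the uniform probability measure on $\mathcal K$ in its affine hull, whose dimension we call $d$. In block $j$, apply Lemma 3 to the mean $Q_j$ of $\mu_j$, so that $\Phi_j(Q_j)\ge cM$. The designer knows the plant and can compute $\Phi_j$ once the block ends. Put
$$f_j=\Phi_j/\Phi_j(Q_j),\qquad d\mu_{j+1}\propto e^{-\theta f_j}\,d\mu_j.$$

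Each $f_j$ is affine and nonnegative on $\mathcal K$, and has mean one under the log-concave measure $\mu_j$. Affine images of log-concave measures are log-concave [17]. A nonnegative log-concave variable has second moment at most twice its squared mean [18]. Therefore
$$\int e^{-\theta f_j}d\mu_j\le1-\theta+\theta^2\le e^{-\theta(1-\theta)}.$$
With $f=\sum_jf_j$, multiplying these bounds gives $\int e^{-\theta f}d\mu_1\le e^{-\theta(1-\theta)L}$.

Fix $Q\in\mathcal K$ and let $s=(1+\max_{\mathcal K}f)^{-1}$. The set $(1-s)Q+s\mathcal K$ has $\mu_1$-measure $s^d$, and $f\le f(Q)+1$ on it. Hence
$$f(Q)\ge(1-\theta)L-1-\frac d\theta\log\big(1+\max_{\mathcal K}f\big).$$
Since $\Phi_{\mathcal I}\ge cMf\ge f$, this proves (16). $\square$

With resets, take $\mathcal K=\mathcal Q$ and return to the origin every $M$ steps. The runs have bounded length, so $\sum_k|z_k|^2=O(T)$. The error in (16) is then $o(T)$, and
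$$\operatorname{tr}(QZZ^\top)\ge cT-4\varepsilon^2T/\rho^2-o(T)\qquad\text{for all }Q\in\mathcal Q.$$
This is (13).

### D. A single run

Without resets, exponential growth makes the logarithm in (16) too large. We therefore treat the growing modes separately. Let $\lambda_j$ be the eigenvalues of modulus greater than one, assumed simple. Choose left and right eigenvectors with $\ell_jr_j=1$, and let $\Pi=\sum_jr_j\ell_j$ be the real spectral projector. If there are no such eigenvalues, $\Pi=0$ and the first stage below is empty.

*Making the unstable modes escape.* Fix $1<q<\min_j|\lambda_j|$. Say that mode $j$ has *escaped* at time $k$ if $|\ell_jx_k|\ge T^{3/4}$. Because $|Bu_k+w_k|=O(\sqrt T)$, for large $T$ an escaped mode satisfies
$$|\ell_jx_{k+1}|\ge q\,|\ell_jx_k| \tag{17}$$
for the rest of the experiment, whatever inputs are used.

While some mode $j$ has not escaped, run one block of Lemma 3 with length $M'=\lceil\sqrt T\rceil$ and $z^\top Qz=|\ell_jx|^2/T^2$. For large $T$ we have $\operatorname{tr}(QG)\le1$. Since $\ell_jB\ne0$, one unit impulse provides a unit family with $\alpha=1$ and $N=O(\log T)$.

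If the targeted mode has still not escaped when the block ends, then $z_k^\top Qz_k\le T^{-1/2}$ throughout the block. By (15), the disturbance term of that block is at least $cM'$ for large $T$. At most $n$ blocks end otherwise. Thus, at the end $T_1$ of any block of this stage,
$$\frac4{\rho^2}\sum_{k<T_1}|w_k|^2\ge c\,(T_1-nM'). \tag{18}$$
The left side is at most $cT/2$. Hence the stage finishes, with all modes escaped, at a time $T_1\le T/2+nM'$.

*Exciting the remaining directions.* On $\mathcal I=[T_1,T-M')$, apply Lemma 4 with
$$\mathcal K=\{Q\in\mathcal Q:\ QJ^\top\Pi=0\}.$$
This set is nonempty, since it contains matrices supported on the input coordinates. For $Q\in\mathcal K$, the form $z_k^\top Qz_k$ depends only on $(I-\Pi)x_k$ and $u_k$. Both are polynomially bounded in $T$, so the error in (16) is $o(T)$. Adding (16) and (18), and subtracting the total disturbance term, gives
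$$\sum_{k\in\mathcal I}z_k^\top Qz_k\ge\big(c-4\varepsilon^2/\rho^2-o(1)\big)T\qquad\text{for all }Q\in\mathcal K. \tag{19}$$
Use arbitrary binary inputs during the last $M'$ steps.

*Combining the two stages.* Let $v^\top Gv=1$. In proving (13) along $v$, we may assume $|Z^\top v|^2\le T$, because $c<1$. Put $v_x=Jv$ and $\tau=T-n$. For $0\le i<n$,
$$v_x^\top A^ix_\tau=v^\top z_{\tau+i}+O(\sqrt T)=O(\sqrt T).$$
Since $\lambda_j$ is simple, $r_j\ell_j$ is a polynomial in $A$ of degree less than $n$. Consequently
$$|v_x^\top r_j|\,|\ell_jx_\tau|=O(\sqrt T).$$
As $|\ell_jx_\tau|\ge T^{3/4}$, this gives $v_x^\top r_j=o(1)$. By (17), it also gives $|v_x^\top r_j|\,|\ell_jx_k|=O(\sqrt T\,q^{-M'})$ for $k\in\mathcal I$.

The vector $v_0=v-J^\top\Pi^\top v_x$ therefore satisfies
$$v_0^\top Gv_0=1+o(1),\qquad\sum_{k\in\mathcal I}\big((v-v_0)^\top z_k\big)^2=o(1).$$
Moreover, $v_0v_0^\top/(v_0^\top Gv_0)\in\mathcal K$. Applying (19) and the triangle inequality proves (13) for a single run.

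In both settings we have obtained the first assertion of (7). A consistent model $F+\Delta$ has $\|\Delta Z\|_F\le2\varepsilon\sqrt T$, and hence $\|\Delta G^{1/2}\|_F\le\sqrt{8\pi}\,\varepsilon$. This completes Theorem 2.

For Theorem 1, choose a feasible triple with $t>8\pi\varepsilon^2$ and apply Theorem 2 and Lemma 1(a). For Corollary 1, let $G$ be the normalized Gram matrix of the given record. By Section III it is feasible with $t=\rho^2$, and (7) gives $\Sigma_\varepsilon\subseteq\mathcal E(G,\rho)$.

## V. Predetermined Inputs and Common Gains

Theorem 1 concerns causal experiments and quadratic certificates. We now show that it fails, for every universal constant, if the input is predetermined or if only a common gain is required.

**Theorem 3 (The value of feedback).** *For $n\ge8$, let $A$ be the cyclic shift $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto e_1$, and let $B=e_1$. Then $\nu=n^{-1/2}$ and*
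$$\varepsilon_3^{\rm c}\ge\frac1{\sqrt{8\pi n}},\qquad\varepsilon_3^{\rm p}\le\varepsilon_1^{\rm p}\le\frac{36}{n}.$$

*Proof:* The eigenvalues are $\lambda_j=e^{2\pi\mathrm ij/n}$, with orthonormal left eigenvectors $\ell_j$ satisfying $\ell_jB=n^{-1/2}$. Thus (12) gives $\nu\le n^{-1/2}$.

Conversely, take $t<1/n$, $H=n^{-1}\operatorname{diag}(0,1,\dots,n-1)$, and $G=\operatorname{diag}(gI,1)\in\mathcal G$. Condition (8) becomes
$$\xi^\top(H+tI)\xi\le g\,|\xi-A^\top\eta|^2+\eta_1^2+\eta^\top H\eta.$$
It is strict when $\xi=A^\top\eta\ne0$, because $A(H+tI)A^\top\prec H+e_1e_1^\top$. By compactness of the unit sphere, it holds everywhere for large $g$. Hence $\nu=n^{-1/2}$, and Theorem 1 gives the causal bound.

Now fix a predetermined input. The adversary will damp two neighboring modes that this input neglects. Let $\tilde x$ be the disturbance-free response of $((1-1/n)A,B)$. Each coordinate is at most $(1-e^{-1})^{-1}$ in modulus, so $|\tilde x_k|^2\le3n$. By conjugate symmetry, the modes $1\le j<n/2$ carry at most half of this energy. There are at least $n/4$ indices with $1\le j<j+1<n/2$. One of them has
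$$E:=\sum_{k<T}\big(|\ell_j\tilde x_k|^2+|\ell_{j+1}\tilde x_k|^2\big)\le12\,T.$$
Apply the real disturbance
$$w_k=-\frac2n\operatorname{Re}\big(\lambda_j\ell_j^*\ell_j+\lambda_{j+1}\ell_{j+1}^*\ell_{j+1}\big)x_k.$$
Then $x$ agrees with $\tilde x$ in these two modes, and $\|W\|_F=\sqrt{2E}/n$.

Consider the alternative
$$A'=A+2\operatorname{Re}\big((\lambda_j-\lambda_{j+1})\ell_{j+1}^*\ell_{j+1}\big),\qquad B'=B.$$
The row $\ell_j-\ell_{j+1}$ annihilates $B$ and is a left eigenvector of $A'$ for $\lambda_j$. This model is therefore unstabilizable. Its residual has Frobenius norm at most $(1+2\pi)\sqrt{2E}/n<36\sqrt T/n$. $\square$

For scalar plants, levels 2 and 3 coincide. The next result settles the question in [1] of how far their ceilings can separate in higher dimensions. Its first two states form a slightly unstable version of the nonnormal oscillator in [2].

**Theorem 4 (An unbounded certificate gap).** *For every $s\ge2$, there is a plant with four states, two inputs, and simple eigenvalues such that*
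$$\varepsilon_2^{\rm p}\ge\frac16,\qquad\varepsilon_3^{\rm r}\le\nu\le\frac2s.$$
*Both bounds also hold with the spectral norm in the budget and in (2).*

*Proof:* Put $r=1+1/(8s)$ and $r'=r+g^{-2}$, where $g\ge8s$ is a large integer. Constants below may depend on $s$, but not on $g$. In the complex coordinates $p=x^{(1)}+\mathrm isx^{(2)}$ and $v=x^{(3)}+\mathrm ix^{(4)}$, define $(A,B)$ by
$$p^+=\mathrm i(rp+g^{-2}v)+u^{(1)},\qquad v^+=\mathrm ir'v+gu^{(2)}.$$

Let $\Xi=\operatorname{diag}(1,s,g^{-1},g^{-1})$. The matrix $\Xi A\Xi^{-1}$ represents the dynamics of $(p,v/g)$. Its smallest singular value is at least $r-1/g\ge1$, so its inverse $\Lambda$ is a contraction. Both columns of $\Xi B$ are unit vectors, and (12) gives $\nu\le2/s$.

For the common gain, take $\varepsilon=1/6$ and $T=4g$. Apply $u_k=(1,(-1)^k)$ for $k<2g$ and zero afterwards. We use only spectral-norm bounds on the disturbance and residuals, which covers both noise models.

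The modal coordinates $v$ and $p-v$ have eigenvalues $\lambda=\mathrm ir'$ and $\lambda=\mathrm ir$. Their forcing is $\pm gu_k^{(2)}+O(\sqrt g)$. For $k\ge2g$, they therefore equal
$$\lambda^k\Big(\pm g\,\frac{1-\lambda^{-2g}}{1+\lambda}+O(\sqrt g)\Big).$$
Since $(r'/r)^{4g}$ is bounded, both have modulus of exact order $gr^k$ for $2g\le k\le T$. Similarly, $|x_k|=O(gr^k)$ for all $k\le T$.

The last four columns of $X$ equal $[x\ \ Ax\ \ A^2x\ \ A^3x]+O(\sqrt g)$, where $x=x_{T-4}$. The change to modal coordinates does not depend on $g$. It turns this Krylov matrix into the diagonal matrix of modal amplitudes times the Vandermonde matrix of $\pm\mathrm ir,\pm\mathrm ir'$. The latter has bounded entries and determinant of order $g^{-4}$. For large $g$, the four columns thus have smallest singular value at least a constant times $g^{-3}r^{4g}$.

Every consistent model satisfies $\|\Delta_AX+\Delta_BU\|_2\le2\varepsilon\sqrt T$, where $\Delta_A=A'-A$ and $\Delta_B=B'-B$. The last four inputs vanish, so $\|\Delta_A\|_2=O(g^4r^{-4g})$. Hence the first $2g$ columns of $\Delta_AX$ have norm $o(1)$. On those columns $UU^\top=2gI$, and so
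$$\|\Delta_B\|_2\le2\sqrt2\,\varepsilon+o(1)<\tfrac12.$$

Choose the gain $u^{(1)}=x^{(2)}$, $u^{(2)}=r'x^{(4)}/g$. Let $\delta$ be the first column of $\Delta_B$. Uniformly over records and consistent models,
$$A'+B'K=\begin{bmatrix}0&1+\delta_1-rs&0&0\\ r/s&\delta_2&0&0\\0&\delta_3&0&0\\0&\delta_4&r&0\end{bmatrix}+o(1).$$
The lower diagonal block is nilpotent. For $|\delta|\le1/2$, the upper block has trace in $[-1/2,1/2]$. Its determinant $r^2-r(1+\delta_1)/s$ lies in $(0,1)$, because $s\ge2$ and $r-1/r<1/(4s)$. The displayed matrices therefore form a compact set of Schur matrices. For large $g$, the gain stabilizes every consistent model. $\square$

## VI. Conclusion and Future Work

Under a total energy budget, the noise that a plant-informed causal experiment can tolerate for quadratic stabilization is fixed, within a universal factor, by the program (5). Noise both widens the set of consistent models and alters the trajectory. With feedback, the second effect costs only a constant. For predetermined inputs it can cost a factor that grows with the dimension.

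Several restrictions remain. The best universal factor lies between $2$ and $\sqrt{8\pi}$. For spectral-norm disturbances our two bounds differ by $\sqrt{8\pi n}$. The lower bound does not cover a single run with repeated eigenvalues outside the closed unit disk, a case that can also defeat least-squares identification [19].

The ceiling is easy to approximate, but the experiment is only a benchmark construction. It uses the plant and dynamic programming, we give no explicit bound on its length, and its single-run form lets unstable modes grow. Short constructions that respect state constraints are a natural next step.

## Appendix: A Binary Feedback Construction

We prove Lemma 3 by reducing it to a random input. We then correlate the output with a signal on which the disturbance has limited effect. Number the steps of the block $0,\dots,M-1$.

*Reduction to a random input.* Put $V_M=0$ and, with $z=(x,u)$,
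$$V_k(x)=\max_{u\in\{-1,1\}^m}\ \min_{w\in\mathbb R^n}\big\{z^\top Qz+4\rho^{-2}|w|^2+V_{k+1}(Fz+w)\big\}.$$
By induction, each $V_k$ is finite, nonnegative, and convex, so the minima are attained. The maximizing inputs define a deterministic state feedback that guarantees $\Phi_{\mathcal I}(Q)\ge V_0(x_0)$ against every disturbance sequence.

The minimizing disturbance is a function of $(k,x_k,u_k)$. It keeps $\Phi_{\mathcal I}(Q)\le V_0(x_0)$ for every binary input sequence. Fix $x_0$ and this disturbance rule. It suffices to find a random binary input for which (15) holds in expectation.

*A test signal.* Let $h_k=Q^{1/2}z_k$. Over the $N$ steps starting at any time $s$, the stacked output is
$$h=\mathcal Ox_s+\sum_{i=1}^m\mathcal B_iu^{(i)}+\mathcal Ww, \tag{20}$$
where $u^{(i)}\in\mathbb R^N$ stacks input channel $i$ and $w$ stacks the disturbances. The matrices do not depend on $s$.

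Suppose the unit family has $p$ runs. Let $U_i\in\mathbb R^{N\times p}$ collect their inputs in channel $i$, so that $\|U_i\|_F\le1$. Their outputs form $D=\sum_i\mathcal B_iU_i$, and $\|D\|_F^2=\operatorname{tr}(QG')\ge\alpha^2$. Set
$$\Theta=D/\|D\|_F,\qquad\sigma_i=\|\mathcal B_i^\top\Theta\|_F,\qquad\sigma=\sum_i\sigma_i.$$
By Cauchy–Schwarz,
$$\sigma\ge\sum_i\operatorname{tr}(U_i^\top\mathcal B_i^\top\Theta)=\|D\|_F\ge\alpha. \tag{21}$$

*The effect of the disturbance.* Consider runs of length $N$ under the certified feedback $u=Kx$. Let $\Psi_0$ map their disturbance to $h$, and let $\Psi_i$ map it to $u^{(i)}$. By (9), the bound $\operatorname{tr}(QG)\le1$, and the diagonal bounds in (3), each of these maps has spectral norm at most $1/\rho$. Substituting in (20) gives
$$\mathcal W=\Psi_0-\sum_i\mathcal B_i\Psi_i.$$
Therefore, using (21) and $\alpha\le1$,
$$\|\mathcal W^\top\Theta\|_F\le\frac{1+\sigma}\rho\le\frac{2\sigma}{\alpha\rho}. \tag{22}$$

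*Rounding to binary inputs.* Multiply (20) by $\Theta^\top$ and split the result by time:
$$\sum_{j=0}^{N-1}\Theta_j^\top h_{s+j}=\Theta^\top\mathcal Ox_s+\sum_{j=0}^{N-1}\big(\beta_j^\top u_{s+j}+\phi_j^\top w_{s+j}\big). \tag{23}$$
Here $\Theta_j$ and $\phi_j$ are the time blocks of $\Theta$ and $\mathcal W^\top\Theta$. Row $i$ of $\beta_j\in\mathbb R^{m\times p}$ is row $j$ of $\mathcal B_i^\top\Theta$.

Let $\zeta_0,\dots,\zeta_{M-N}$ be independent standard Gaussian vectors in $\mathbb R^p$, and put $\zeta_s=0$ for other $s$. Define
$$\bar\Theta_k=\sum_j\Theta_j\zeta_{k-j},\qquad\bar\beta_k=\sum_j\beta_j\zeta_{k-j},\qquad\bar\phi_k=\sum_j\phi_j\zeta_{k-j}.$$
Apply $u_k=\operatorname{sgn}\bar\beta_k$ coordinatewise, with $\operatorname{sgn}0=1$. The state $x_s$ is a function of $u_0,\dots,u_{s-1}$. It therefore takes finitely many values and is independent of $\zeta_s$.

Multiply (23) by $\zeta_s^\top$, sum over $0\le s\le M-N$, and take expectations. The state term vanishes, leaving
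$$\mathbb E\sum_k\big(\bar\Theta_k^\top h_k-\bar\phi_k^\top w_k\big)=\mathbb E\sum_k\bar\beta_k^\top u_k\ge\sqrt{\frac2\pi}\,\sigma\,(M-2N). \tag{24}$$
For the inequality, every summand $\bar\beta_k^\top u_k$ is nonnegative. When $N-1\le k\le M-N$, coordinate $i$ of $\bar\beta_k$ is a centered Gaussian with variance $\sigma_i^2$.

Write $a^2=\mathbb E\sum_k|h_k|^2$ and $b^2=\mathbb E\sum_k|w_k|^2$. We have
$$\mathbb E\sum_k|\bar\Theta_k|^2\le M,\qquad\mathbb E\sum_k|\bar\phi_k|^2\le M\|\mathcal W^\top\Theta\|_F^2.$$
By Cauchy–Schwarz, (21), and (22), the left side of (24) is at most
$$\frac{\sigma\sqrt M}{\alpha}\Big(a+\frac{2b}\rho\Big)\le\frac{\sigma\sqrt{2M}}{\alpha}\Big(a^2+\frac{4b^2}{\rho^2}\Big)^{1/2}.$$
Cancelling $\sigma$ and squaring gives
$$\mathbb E\,\Phi_{\mathcal I}(Q)=a^2+\frac{4b^2}{\rho^2}\ge\frac{\alpha^2(M-2N)^2}{\pi M}\ge\frac{\alpha^2}{\pi}(M-4N).$$
This proves Lemma 3. $\square$
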